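# The Optimal Gap-Dependent Communication Cost of Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give matching lower and upper bounds on the communication that online federated reinforcement learning (FRL) with many agents needs for gap-dependent regret. The setting is a tabular episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, in which $M$ agents each take $T$ steps. Existing upper bounds grow with $\log T$, $\log(1/\Delta_{\min})$ and $\log(1/C_{st})$, where $\Delta_{\min}$ is the minimum gap and $C_{st}$ is the smallest positive visiting probability under optimal play. For total regret $\rho(1/\Delta_{\min}+M)$, with $\rho$ at least polylogarithmic, small gaps and large $T$, we show that the optimal number of messages per agent has order
$$\min\Big\{HS\log A,\ \ \log_\rho\tfrac1{\Delta_{\min}}+HS\log\Big(1+\min\Big\{\log_\rho M,\ \tfrac1{HS}\log_\rho\tfrac1{C_{st}}\Big\}\Big)\Big\}.$$
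Thus both instance parameters matter, while the $\log T$ term can be removed. We also find the exact worst-case cost of regret with a single factor of $\log T$: it is $(H-1)S\,(\frac12+\frac13+\dots+\frac1A)$ scalars per agent.

## 1 Introduction

In online FRL, $M$ agents explore independent copies of an unknown MDP and exchange information through a central server. The aim is to learn almost as fast as one learner holding all the data while transmitting as little as possible. We consider tabular episodic MDPs with step-dependent transitions.

Zheng et al. (2024, 2025) and Labbi et al. (2024) obtained $\sqrt{MT}$-type regret with logarithmically many communication rounds. Zhang, Zheng and Xue (2025a) gave the first gap-dependent analysis. They bounded the regret of FedQ-Hoeffding by $O(H^6SA\log(MSAT)/\Delta_{\min})$ plus a gap-free term linear in $M$, so that the leading regret per agent falls like $1/M$. On G-MDPs, where the optimal policy is essentially unique, they bounded the number of rounds with probability $1-p$ by
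$$O\Big(MH^3SA\log(MH^2\iota_0)+H^3SA\log\frac{H^5SA}{\Delta_{\min}^2}+H^3S\log\frac{MH^9SA\iota_0}{\Delta_{\min}^2C_{st}}+H^2\log\frac{T}{HSA}\Big),\tag{1}$$
where $\iota_0=\log(MSAT/p)$. Each round costs every agent $O(1)$ messages and $O(HS)$ scalars. Their later algorithm (2025b) improves the regret and has the same communication bound.

**Table 1.** Online FRL guarantees. $O^*$ hides terms of lower order in $T$, and $\tilde O$ hides logarithms. The quantities $c^*$ and $\Phi$ are defined in (2) and (4).

| Result | Regret | Messages per agent |
|---|---|---|
| Zheng et al. (2024) | $\tilde O(\sqrt{MH^4SAT})$ | $O(MH^3SA\log T)$ |
| Labbi et al. (2024) | $\tilde O(\sqrt{MH^2SAT})$ | $O^*(HSA\log T)$ |
| Zhang et al. (2025a) | $O^*(H^6SA\log(MSAT)/\Delta_{\min})$ | $O^*(H^2\log T)$ on G-MDPs |
| Theorem 3.1 | $O^*(\mathrm{poly}(H,S,A)\log(MT)/(\epsilon\Delta_{\min}))$ | at most $c^*+\epsilon$ on all MDPs |
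| Theorem 3.2 | $\rho(1/\Delta_{\min}+M)$ | at least $c^*-\epsilon$ |
| Theorem 3.4 | $\rho(1/\Delta_{\min}+M)$ | $\Theta(\Phi)$ |

The bound (1) concerns one algorithm, and we know of no lower bound for its setting that depends on $\Delta_{\min}$ and $C_{st}$. Two questions arise.

*What is the least communication cost at which any algorithm attains the gap-dependent $1/M$ speedup?*

*Which of the dependencies on $T$, $\Delta_{\min}$ and $C_{st}$ in (1) are unavoidable?*

**Summary of Our Contributions.** We answer both questions for systems with many agents. We use the full synchronization and random initialization assumptions under which (1) was proved.

**Exact Communication Cost (Theorems 3.1 and 3.2).** The optimal worst-case cost per agent is
$$c^*=(H-1)S\sum_{k=2}^{A}\frac1k=\Theta(HS\log A).\tag{2}$$
An entire run therefore fits in the budget of $O(\log A)$ rounds of FedQ-Hoeffding. This holds for every $T$, $\Delta_{\min}$ and $C_{st}$, with no uniqueness assumption. The lower bound applies once $M$ exceeds a suitable multiple of $\log T$, even if uploads are free and messages are arbitrarily long.

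**Gap-Dependent Number of Messages (Theorem 3.4).** We determine the joint dependence on all parameters up to universal constants. Small gaps cost $\log_\rho(1/\Delta_{\min})$ messages per agent, with no factor of $H$, $S$ or $A$. Rare states add a separate cost, which has no counterpart in bandits. This cost first grows like $\log(1/C_{st})$, then like $HS\log\log(1/C_{st})$, and finally saturates at about $HS\log\log M$.

**Technical Novelty and Contributions.** One lemma (Lemma 4.1) turns a sequence of gaps and visiting probabilities into a lower bound on messages, and it loses no constant factor. The upper bounds use two tools. Staged polling lets a few agents test for suboptimal actions at $\log T$ time scales for a cost independent of $T$ (Lemma 5.1). A structural property of action elimination (Lemma 5.3) shows that the cost of small gaps is paid once, and not once per state.

Our algorithm serves to establish the information-theoretic limit. It is model-based, we make no claim about its running time, and its regret has a much larger polynomial factor than that of FedQ-Hoeffding. Our communication bounds hold in expectation. Appendix A credits the earlier ideas that we use.

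## 2 Background and Problem Formulation

### 2.1 Preliminaries

**Tabular Episodic MDP.** An MDP has states $[S]$, actions $[A]$ and steps $[H]$, where $H,S,A\ge2$. Its transitions and deterministic rewards $r_h(s,a)\in[0,1]$ are unknown. We call $(s,h)$ a *pair* and $x=(s,a,h)$ a *triple*.

**Suboptimality Gap.** The gap of $x$ is $\Delta(x)=V_h^*(s)-Q_h^*(s,a)$, where $V^*$ and $Q^*$ are the optimal value functions. We assume that some gap is positive and write $\Delta_{\min}$ for the smallest such gap. An optimal policy uses only actions of gap zero.

**Visiting Probabilities.** Let $\mathbb P^*_{s,h}$ be the largest probability with which an optimal policy visits $(s,h)$, and let $C_{st}$ be its smallest positive value. In a *G-MDP*, all optimal policies have the same visiting probabilities, and the optimal action is unique wherever these are positive. On G-MDPs our $C_{st}$ is that of Zhang et al. (2025a).

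### 2.2 The Federated RL Framework

The agents play $U=T/H$ episodes each, in lockstep. Initial states are independent draws from one unknown distribution. Between episodes, the server and the agents may exchange finitely many messages.

A *message* is a nonempty tuple of scalars passed between the server and one agent, so a broadcast counts once per recipient. The *communication cost* is the total number of scalars. Agents may learn locally, use different policies, share random bits, and draw inferences from silence.

The expected regret equals the expected sum of $\Delta(x)$ over all triples played by all agents.

**Definition 2.1.** For $\rho\ge1$, an algorithm is *$\rho$-efficient* if on every MDP
$$\mathbb E[\mathrm{Regret}(T)]\le\rho\,(1/\Delta_{\min}+M).$$

By Theorem 3.1 of Zhang et al. (2025a), FedQ-Hoeffding is $O(H^6SA\log(MSAT))$-efficient.

## 3 Performance Guarantees

Throughout, $c_0$ is a sufficiently large universal constant, and
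$$X=HSA+1,\qquad D=2SX,\qquad \rho_0=c_0H^6X^3D^5\log D\,\log(MT).$$

### 3.1 FedScout Algorithm

Given $\epsilon\in(0,1]$, the first $m=\lfloor\epsilon M/(27D^2)\rfloor$ agents are *scouts*. The others are *followers*, and they never upload. If $m=0$, every agent runs the scout procedure alone, without communication.

**Scouts.** The scouts keep a nonempty set of *alive* actions at each pair, initially $[A]$, and eliminate one triple at a time. Their procedure is given in Appendix B. A deterministic Markov policy is alive if it uses only alive actions.

Let $w_t(x)$ be the largest probability with which a policy alive in episode $t$ visits the pair of $x$. It is nonincreasing in $t$. Elimination $e=1,2,\dots$ removes a triple $x_e$ after episode $t_e$. It is reported to the server with an estimate $v_e>0$ of $w_e:=w_{t_e}(x_e)$.

The server informs the followers by one of two rules.

**Eager Rule.** At each pair with $h<H$, every follower holds and plays one alive action. The initial actions are determined by the followers' indices, so that the numbers of holders differ by at most one. When an action is eliminated, only its holders are contacted. Each in turn is moved to an alive action with the fewest holders, by a message containing one integer in $[HSA]$. At each state of step $H$, a follower tries every action once and then plays the best.

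**Deferred Rule (parameter $\lambda\ge4HS$).** Put $B_0=M$ and, for each elimination,
$$W_e=Mt_ev_e,\quad B_e=\max\{B_{e-1},\sqrt{W_e}\},\quad \zeta_e=\frac{B_e^2}{W_e},\quad d_e=\lambda t_e\max\Big\{\sqrt{\zeta_e},\frac{\zeta_e}{M}\Big\}.\tag{3}$$
A large $W_e$ is evidence of a small gap. Thus $B_e$ estimates the regret that the algorithm may spend, and $d_e$ is the time by which ignoring elimination $e$ could have spent it.

The server broadcasts the alive sets after episode $4D$, and followers act arbitrarily until then. It broadcasts again after episode $t$ whenever $t\ge d_e$ for some elimination not yet broadcast. After each broadcast, every follower starts a private one-agent copy of the scout procedure from the received sets. At broadcast number $\lceil c^*\rceil$, the algorithm instead changes permanently to the eager rule.

### 3.2 Exact Communication Cost

**Theorem 3.1.** For all $M$, $T$ and $\epsilon\in(0,1]$, and on every MDP, FedScout with the eager rule has expected communication cost at most $(c^*+\epsilon)M$ and
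$$\mathbb E[\mathrm{Regret}(T)]\le O\Big(\frac{\rho_0}{\epsilon\Delta_{\min}}+MH^2S^2A\Big).$$

**Theorem 3.2.** Let $\epsilon\in(0,1]$, $\gamma=(\epsilon/(30HSA))^2$ and $\Lambda=A\rho/\gamma$. Suppose that $M\ge\Lambda/\gamma$ and $U\ge2SM\Lambda^{2HSA}$. For every $\rho$-efficient algorithm there is a G-MDP with $C_{st}\ge1/(2S)$ on which the server sends at least $(c^*-\epsilon)M$ messages in expectation.

Taking $\rho=O(\log T)$ and then letting $\epsilon\to0$ gives the exact constant.

**Corollary 3.3.** Fix $H,S,A$, and let $T\to\infty$ with $M/\log T\to\infty$ and $M\le\sqrt T$. Among algorithms whose expected regret is $O(\log(MT)/\Delta_{\min}+M)$ uniformly over MDPs,
$$\inf_{\text{algorithms}}\ \limsup_{T\to\infty}\ \sup_{\text{MDPs}}\ \frac{\mathbb E[\text{communication cost}]}{M}=c^*.$$

### 3.3 Gap-Dependent Number of Messages

For $\Delta,C\ge0$, put $\bar\Delta=\max\{\Delta,U^{-1/3}\}$ and $\bar C=\max\{C,U^{-1/3}\}$. Define
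$$\Psi=HS\log\Big(1+\min\Big\{\log_\rho M,\frac1{HS}\log_\rho\frac1{\bar C}\Big\}\Big),\qquad \Phi=\min\Big\{HS\log A,\ \log_\rho\frac1{\bar\Delta}+\Psi\Big\}.\tag{4}$$

**Theorem 3.4.** Suppose that $S\ge3$, $\rho\ge\rho_0^2$, $M\ge\rho^4$, $\bar\Delta\le M^{-2}$ and $\bar C\le1/(2S)$.

(a) For every $\rho$-efficient algorithm there is a G-MDP with $\Delta_{\min}\ge\Delta$ and $C_{st}\ge C$ on which the server sends $\Omega(M\Phi)$ messages in expectation.

(b) FedScout with $\epsilon=1$, the deferred rule and $\lambda=\rho/\rho_0$ is $\rho$-efficient. It uses $O(M\Phi)$ messages in expectation on every MDP with $\Delta_{\min}\ge\Delta$ and $C_{st}\ge C$.

The hidden constants are universal, and the algorithm knows neither $\Delta$ nor $C$. The condition on $\bar\Delta$ places us where the gap-dependent part of the regret dominates.

Part (a) also gives $\Omega(\Phi)$ rounds for round-based algorithms such as FedQ-Hoeffding. Part (b) bounds messages, and a few scouts may still communicate at $\log T$ different times. Taking $\Delta=C=0$ gives the worst case at a finite horizon, $\Theta(\min\{HS\log A,\log_\rho U\})$ messages per agent.

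## 4 Bounding the Communication from Below

### 4.1 The Hard Instances

Fix positive distributions $\nu_1,\dots,\nu_H$ on $[S]$. Unless stated otherwise, $\nu_h(s)=1/(2S)$ for $s\ge3$. States 1 and 2 share the remaining mass equally, and each always has mass at least $1/4$. The initial state has law $\nu_1$, and
$$r_h(s,a)=\tfrac12\mathbb I[s=1]+\tfrac12\mathbb I[h=H,\ a=1].$$

Each triple with $h<H$ has a *penalty* $\theta\in[0,1/16]$. Its next-state law is $\nu_{h+1}$ with mass $2\theta$ moved from state 1 to state 2. Each pair keeps an unpenalized action.

Backward induction shows that $V_h^*(s)-\frac12\mathbb I[s=1]$ does not depend on $s$. Hence the gap of a triple with $h<H$ equals its penalty. Under any behavior, an episode visits $(s,h)$ with probability between $\nu_h(s)/2$ and $3\nu_h(s)/2$.

A *schedule* is a list of levels $\ell=1,\dots,L$. Level $\ell$ specifies:

- a pair $(s_\ell,h_\ell)$ with $h_\ell<H$, whose mass is $\mu_\ell=\nu_{h_\ell}(s_\ell)$;
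- a penalty $\theta_\ell\in(0,1/16]$ and a fraction $p_\ell$;
- a real time $\tau_\ell\le U$, with the convention $\tau_0=0$.

The schedule generates random MDPs $\mathcal M_0,\dots,\mathcal M_L$. In $\mathcal M_0$, the listed pairs have no penalties. At every other pair with $h<H$, all actions but one have penalty $1/16$. To obtain $\mathcal M_\ell$ from $\mathcal M_{\ell-1}$, choose uniformly a subset containing a fraction $p_\ell$ of the unpenalized actions at $(s_\ell,h_\ell)$, and give them penalty $\theta_\ell$.

We require the penalties at each pair to be nonincreasing in $\ell$, and exactly one action per pair to remain unpenalized at the end. Then $\mathcal M_L$ is a G-MDP with $\Delta_{\min}=\min_\ell\theta_\ell$ and $C_{st}=\min_{s,h}\nu_h(s)$.

**Lemma 4.1.** Let $0<\gamma\le1/900$ and $\Lambda\ge A\rho/\gamma$. Suppose that every level satisfies
$$\text{(i) } M\mu_\ell\theta_\ell^2\tau_{\ell-1}\le\gamma,\qquad \text{(ii) } \mu_\ell\theta_\ell^2\tau_\ell\le\gamma,\qquad \text{(iii) } M\mu_\ell\theta_\ell\tau_\ell\ge\Lambda\max\{M,\theta_1^{-1},\dots,\theta_\ell^{-1}\}.$$
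Then for every $\rho$-efficient algorithm there is a realization of $\mathcal M_L$ on which the server sends at least $M\sum_\ell(p_\ell-30\sqrt\gamma)$ messages in expectation.

By (i), even the pooled data do not reveal level $\ell$ by time $\tau_{\ell-1}$. By (ii), a single agent cannot discover it by time $\tau_\ell$. By (iii), playing a penalized action until then costs too much. The proof is in Appendix D.

### 4.2 Proofs of Theorem 3.2 and Theorem 3.4(a)

**Small gaps.** List the pairs in order of nonincreasing mass, and set
$$\theta_\ell=\Lambda^{1-\ell}/M,\qquad \tau_\ell=\Lambda/(M\mu_\ell\theta_\ell^2).\tag{5}$$
The left side of (i) is at most $1/\Lambda\le\gamma$, that of (ii) is $\Lambda/M$, and (iii) is an equality. Lemma 4.1 therefore applies if $M\ge\Lambda/\gamma$ and $\tau_L\le U$.

*Proof of Theorem 3.2.* Use all $(H-1)S$ pairs and penalize one action per level. At each pair the fractions are $1/A,1/(A-1),\dots,1/2$, so $\sum_\ell p_\ell=c^*$. Since $L\le HSA$, we have $30L\sqrt\gamma\le\epsilon$ and $\tau_L\le2SM\Lambda^{2L}\le U$. ∎

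*Proof of Theorem 3.4(a).* Take $\gamma=120^{-2}$ and $\Lambda=\rho^2$. Then $\Lambda\ge\max\{A\rho/\gamma,2S\}$ and $M\ge\Lambda^2\ge\Lambda/\gamma$.

A pair can carry any number $k\le\log_2A$ of levels with $p_\ell\ge1/2$: first leave $2^{k-1}$ actions, and then halve repeatedly. Each such level contributes at least $M/4$ messages.

First use (5) with
$$L=\min\big\{(H-1)S\lfloor\log_2A\rfloor,\ 1+\lfloor\log_\Lambda(1/(M\bar\Delta))\rfloor\big\}.$$
Then $\theta_L\ge\bar\Delta$, $C_{st}\ge1/(2S)\ge\bar C$ and $\tau_L\le1/(\bar C\bar\Delta^2)\le U$. Since $1/(M\bar\Delta)\ge\bar\Delta^{-1/2}$, the number of messages per agent is
$$\Omega\big(\min\{HS\log A,\log_\rho(1/\bar\Delta)\}\big).\tag{6}$$

**Rare states.** Put $K=\log_\Lambda(1/\bar C)$ and $n_0=(H-1)(S-2)\ge HS/6$. Let $n,k\ge1$ be integers with
$$n\le n_0,\qquad 2^k\le\min\{A,\log_\Lambda M\},\qquad n2^{k+1}\le K.$$
Choose $n$ pairs with $s\ge3$ and $h<H$. Give the $i$-th pair mass $\Lambda^{-(i-1)2^{k+1}}/(2S)$, which is at least $\bar C$. Process the pairs in order. Each gets $k$ levels, with
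$$\theta_\ell=\Lambda^{2^j-2}/M^2\quad(j=k,k-1,\dots,1),\qquad \tau_\ell=\Lambda M/(\mu_\ell\theta_\ell).$$

Condition (iii) holds because every penalty is at least $M^{-2}$. The left side of (ii) is $\Lambda^{2^j-1}/M\le1/\Lambda$. For $\ell>1$, the left side of (i) is
$$\Lambda M^2\frac{\mu_\ell\theta_\ell^2}{\mu_{\ell-1}\theta_{\ell-1}},$$
which equals $\Lambda^{-1}$ within a pair and $\Lambda^{-3}$ at the start of a new pair. Also $\Delta_{\min}=M^{-2}\ge\bar\Delta$ and $\tau_L\le M^4/\bar C\le U$. Lemma 4.1 gives $nk/4$ messages per agent.

It remains to choose $n$ and $k$. Note that $\Psi\le2K$.

- If $K<4$, then $\Psi=O(1)$ is absorbed by (6).
- If $4\le K<4n_0$, take $k=1$ and $n=\lfloor K/4\rfloor$.
- If $K\ge4n_0$, take $n=n_0$ and $k=\lfloor\log_2\min\{A,\log_\Lambda M,K/(2n_0)\}\rfloor\ge1$.

In the last two cases, $nk=\Omega(\min\{HS\log A,\Psi\})$. The larger of this bound and (6) is $\Omega(\Phi)$. ∎

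## 5 Bounding the Communication from Above

### 5.1 The Scouts and the Eager Rule

Let $\Gamma=c_1H^6D^3\log D\log(MT)$ for a large universal constant $c_1$, fixed before $c_0$.

**Lemma 5.1.** Run the scout procedure with $m\ge1$ scouts, starting from alive sets that contain all optimal actions.

(a) Its expected communication cost is at most $26D^2m$.

(b) On an event $\mathcal E$ of probability at least $1-1/(DMT)$, only suboptimal triples are eliminated, and $v_e\le w_e\le2v_e$ for all $e$.

(c) The procedure has at most $2D$ phases. For a suboptimal triple $x$, let $Z_x=\mathbb I[\mathcal E]\sum_tw_t(x)$, summed over the episodes in which $x$ is alive and which are not the first of a phase. Then
$$\mathbb E[Z_x]\le\frac{\Gamma}{m\Delta(x)^2}.$$

The proof is in Appendix E. Since $w_t$ is nonincreasing, on $\mathcal E$ every suboptimal $x$ that is alive in episode $t$ satisfies
$$(t-2D)\,w_t(x)\le Z_x.\tag{7}$$

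An alive policy has regret at most $\sum_{x\text{ alive}}w_t(x)\Delta(x)$ in episode $t$. Hence an agent that always plays alive policies has expected regret at most
$$\sum_{x:\,\Delta(x)>0}\Delta(x)\,\mathbb E[Z_x]+2DH+1\le\frac{X\Gamma}{m\Delta_{\min}}+2DH+1.\tag{8}$$

*Proof of Theorem 3.1.* If $m=0$, then $M<27D^2/\epsilon$, and we apply (8) to each agent as a lone scout.

Otherwise $M/m\le54D^2/\epsilon$. Before step $H$, every follower behaves as an alive policy, and its trials at step $H$ cost at most $SA$. Summing (8) over the agents gives the regret bound.

Under the eager rule, the numbers of holders at a pair always differ by at most one. Eliminating one of $k$ alive actions therefore moves at most $\lceil M/k\rceil$ followers. The followers receive at most $c^*M+HSA$ scalars in all. Adding Lemma 5.1(a) gives at most $c^*M+27D^2m\le(c^*+\epsilon)M$. ∎

### 5.2 Proof of Theorem 3.4(b)

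We work under the hypotheses of Theorem 3.4, so $m\ge1$ and $\rho_0\le\sqrt\rho\le\lambda\le M$. Let $B$ and $t_{\rm last}$ be the values of $B_e$ and $t_e$ at the last elimination. If there is none, set them to $M$ and $1$. The next three lemmas are proved in Appendix F.

**Lemma 5.2.** FedScout with the deferred rule is $\lambda\rho_0$-efficient. Moreover,
$$\mathbb E\big[B^2\,\mathbb I[\mathcal E]\big]\le\rho_0\Big(M+\frac1{\Delta_{\min}}\Big)^2,\qquad \mathbb E\big[t_{\rm last}\,\mathbb I[\mathcal E]\big]\le\rho_0\Big(1+\frac1{\Delta_{\min}^2C_{st}}\Big).$$

Counting broadcasts is harder, because an elimination can make later pairs much rarer. One pair may then have eliminations at many different visiting probabilities. The next lemma shows that only $HS$ such scales matter.

**Lemma 5.3.** On $\mathcal E$, the eliminations split into at most $HS$ consecutive groups with the following property. If $f$ is the last elimination of a group, then $w_e\le2HS\,w_f$ for every $e$ in that group.

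Let $N$ be the number of broadcasts after the first that the deferred rule would make if it never changed to the eager rule.

**Lemma 5.4.** On $\mathcal E$,
$$N\le1+2\log_\lambda\frac BM+5HS\log_2\Big(1+\min\Big\{\log_\lambda M,\frac{\log_\lambda t_{\rm last}}{HS}\Big\}\Big).$$

*Proof of Theorem 3.4(b).* Efficiency follows from Lemma 5.2. On $\mathcal E$, both $(B/M)^2$ and $t_{\rm last}$ are at most $U$. Together with Lemma 5.2, this gives
$$\mathbb E[(B/M)^2\mid\mathcal E]\le8\rho_0\bar\Delta^{-3},\qquad \mathbb E[t_{\rm last}\mid\mathcal E]\le4\rho_0(\bar\Delta\bar C)^{-3}.$$

Apply Jensen's inequality to Lemma 5.4. Use $\lambda\ge\sqrt\rho\ge\rho_0$ and the inequality
$$\log(1+\min\{a,b+c\})\le\log(1+\min\{a,b\})+c\qquad(a,b,c\ge0).$$
The result is $\mathbb E[1+N\mid\mathcal E]=O(\log_\rho(1/\bar\Delta)+\Psi)$.

The eager rule starts only if $1+N\ge\lceil c^*\rceil$. The followers thus receive at most $2M\min\{1+N,\lceil c^*\rceil\}+HSA$ messages. The scouts and the event $\mathcal E^c$ add $O(M)$ in expectation. Since $\Phi=\Omega(1)$, the total is $O(M\Phi)$. ∎

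## 6 Conclusion

With many agents, the gap-dependent $1/M$ speedup costs $c^*$ scalars per agent in the worst case. For given $\Delta_{\min}$ and $C_{st}$, it costs $\Theta(\Phi)$ messages per agent. The $\log T$ term in (1) can be removed, while small gaps and rare states each force communication until the ceiling $c^*$ is reached. We have not determined whether these costs can be attained by a model-free algorithm, or with regret linear in $SA$.

---

**Organization of the appendix.** Appendix A discusses earlier work. Appendix B specifies the scout procedure, and Appendix C records elementary inequalities. Appendices D, E and F prove the lemmas of Sections 4 and 5.

## A Related Work

**Communication Upper Bounds.** For $A$-armed bandits, Y. Wang et al. (2020) use $O(M\log(MA))$ scalars for near-minimax regret and $O(M\log T)$ for gap-dependent regret. Yang et al. (2023) use $O(MA\log(1/\Delta_{\min}))$ messages. These algorithms have better regret coefficients than ours. Liang et al. (2026) obtain logarithmic communication with linear function approximation.

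**Communication Lower Bounds.** Y. Wang et al. (2020) prove an $\Omega(M)$ bound for bandits by simulating an agent that receives no messages. Min et al. (2023) use this device in asynchronous RL. Salgia and Chi (2024) treat a class of federated Q-learning algorithms with a simulator.

The closest lower bound is that of Karpov and Zhang (2024), who bound rounds for locally adaptive bandit agents. They use gaps at geometrically spaced scales, as in batched bandits (Perchet et al., 2016; Gao et al., 2019). Lemma 4.1 builds on these ideas, but counts the recipients of messages and lets visiting probabilities vary.

**Other Ideas Used Here.** The harmonic sum arises as it does for uniform metrical task systems (Borodin et al., 1992). Exploring leaders with exploiting followers appear in P.-A. Wang et al. (2020). Our exploration policies and multiplicative transition estimates follow Qiao et al. (2022). The square-root spacing of deadlines adapts the schedule of Cesa-Bianchi et al. (2013). Learning coarse gaps locally follows Y. Wang et al. (2020).

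## B Algorithm Details

**Outcomes.** A scout replaces each reward by a coin with that mean. The *outcome* of a triple is the coin together with the next state, which is recorded as state 1 after step $H$. We add an always-alive root triple at step 0, with outcome $(0,s_1)$. There are then $X$ triples and $D$ *transitions* $y=(x,o)$.

A *kernel* $P'$ assigns a law $P'_x$ on outcomes to each triple, and we write $P'(y)=P'_x(o)$. It defines an MDP whose rewards are the coins at steps $1,\dots,H$. The true kernel is $P$.

**Exploration.** Each transition is *known*, with a stored value $\tilde P(y)>0$, or *unknown*, with $\tilde P(y)=0$. Initially all are unknown. These values and the alive sets stay fixed during a *phase*.

The *weight* of $x$ under a policy is the sum, over the policy's paths to $x$, of the products of $\tilde P$ along the path. For each alive $x$, let $\pi^x$ be an alive policy maximizing this weight. In each episode, each scout independently draws a uniform alive triple $x$ and plays $\pi^x$.

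Let $q(x)$ and $q(y)$ be the probabilities that such an episode contains $x$ and $y$. Put $u=(\sqrt{q(y)})_y$.

**Claims.** A phase ends when the scouts accept a claim about the kernel. There are two kinds, each with a parameter $v>0$.

- **(K)** For an unknown $y$: $v\le P'(y)\le(1+1/H)v$. Accepting it sets $\tilde P(y)=v$.
- **(E)** For an alive $x$ whose pair has another alive action: in the MDP $P'$ restricted to alive actions, $x$ has positive gap, and the largest probability of visiting its pair lies in $[v,2v]$. Accepting it eliminates $x$ with estimate $v$.

There are at most $D+X\le2D$ phases.

**Certificates.** A kernel $P'$ is *compatible* with $(\hat u,R)$ if there are numbers $\alpha_x\ge0$ such that
$$\big|\alpha_x\sqrt{P'_x(o)}-\hat u(x,o)\big|\le R\quad\text{for all }(x,o).$$
We say that $(\hat u,R)$ *certifies* a claim if the claim holds for every compatible kernel. The true kernel is compatible with $(u,0)$. By the triangle inequality,
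$$\|\hat u-\hat u'\|_\infty\le R-R'\ \Longrightarrow\ (\hat u',R')\text{ certifies every claim that }(\hat u,R)\text{ certifies}.\tag{9}$$

**Staged Polling.** Set
$$J=\lceil\log_2(8MT)\rceil,\qquad \iota=J\log(64D),\qquad m_i=\min\{m,\ 8^i\lceil m/J\rceil\},$$
and let $I$ be the first index with $m_I=m$.

A phase consists of blocks of $n=1,2,4,\dots$ episodes. After a block of length $n$, put
$$\sigma=\sqrt{\iota/(mn)},\qquad \delta_i=3\cdot2^{-i}\sigma,\qquad R_i=\sigma+3\delta_i.$$
Scout 1 then runs the following stages, for $i=0,\dots,I$.

1. Through the server, obtain the block's transition counts from those of scouts $2,\dots,m_i$ not yet asked.
2. Let $\hat u_i$ be the square roots of the pooled per-episode frequencies of scouts $1,\dots,m_i$.
3. If $(\hat u_i,R_i)$ certifies no claim, stop. The poll *fails*, and the next block begins without any announcement.
4. Otherwise, if $i=I$, accept one certified claim and announce it to the server and the scouts.

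## C Technical Lemmas

For laws on a finite set, write $\mathrm{He}(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. This distance is at most $\sqrt2$, dominates total variation, and does not increase under marginalization.

**Lemma C.1** (Okamoto, 1959). If $\hat q$ is the mean of $n$ independent Bernoulli$(q)$ variables, then
$$\Pr\big(|\sqrt{\hat q}-\sqrt q|\ge\delta\big)\le2e^{-n\delta^2}.$$

This follows from the Chernoff bound and $\mathrm{kl}(a\|q)\ge(\sqrt a-\sqrt q)^2$.

**Lemma C.2.** For unit vectors $z,z'$ and numbers $\alpha,\alpha'\ge0$,
$$\alpha\|z-z'\|_2\le2\|\alpha z-\alpha'z'\|_2.$$

*Proof.* The left side is at most $\|\alpha z-\alpha'z'\|_2+|\alpha-\alpha'|$, and the second term is at most the first. ∎

## D Proof of Lemma 4.1

Fix a level $\ell$, and call the episodes in $(\tau_{\ell-1},\tau_\ell]$ its *window*. Conditions (i) and (iii) give $\tau_\ell\ge4\tau_{\ell-1}$ and $\mu_\ell\tau_\ell\ge16\Lambda$. So the window contains at least $\tau_\ell/2$ episodes.

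Let $\mathcal C_i$ be the event that agent $i$ receives a message just before some episode of the window. Define the agent's *silent run* as follows: run the whole system through time $\tau_{\ell-1}$, and then run agent $i$ through the window with nothing delivered to it. Its strategy is extended arbitrarily to views that cannot occur in a real run. Using the same random numbers, the silent and real runs of agent $i$ coincide outside $\mathcal C_i$.

Let $\hat a_i$ be the action played most often at $(s_\ell,h_\ell)$ in the window of the silent run, with a fixed rule for ties.

The divergence of a transition with penalty $\theta$ from an unpenalized one satisfies
$$\mathrm{KL}\le\chi^2=4\theta^2\Big(\frac1{\nu_{h+1}(1)}+\frac1{\nu_{h+1}(2)}\Big)\le32\theta^2.\tag{10}$$
Probabilities below also average over the random choice of the MDPs.

**Step 1: the silent agent often chooses a penalized action.** Condition on $\mathcal M_{\ell-1}$. Every fixed action at the pair is penalized in $\mathcal M_\ell$ with probability at least $p_\ell$. If the silent run takes place in $\mathcal M_{\ell-1}$, then $\hat a_i$ is independent of the subset chosen at level $\ell$, so the same bound holds for $\hat a_i$.

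The silent run involves at most $M\tau_{\ell-1}+\tau_\ell$ episodes. By the chain rule, (10), (i) and (ii), the divergence of its law in $\mathcal M_\ell$ from its law in $\mathcal M_{\ell-1}$ is at most
$$(M\tau_{\ell-1}+\tau_\ell)\cdot\tfrac32\mu_\ell\cdot32\theta_\ell^2\le96\gamma.$$
By Pinsker's inequality, $\hat a_i$ is penalized with probability at least $p_\ell-7\sqrt\gamma$ when the run takes place in $\mathcal M_\ell$.

**Step 2: such agents must be contacted.** Work in $\mathcal M_\ell$. Each episode visits the pair with conditional probability at least $\mu_\ell/2$. By the Chernoff bound, the silent run makes at least $\mu_\ell\tau_\ell/8$ visits in the window, except with probability $e^{-\mu_\ell\tau_\ell/32}\le1/\Lambda\le\gamma$.

Let $\mathcal F_i$ be the event that these visits occur, $\hat a_i$ is penalized, and $\mathcal C_i$ fails. Every positive penalty at this pair is at least $\theta_\ell$. On $\mathcal F_i$, the gaps played by agent $i$ in the real run thus sum to at least $\mu_\ell\tau_\ell\theta_\ell/(8A)$.

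By efficiency and (iii), the expected regret is at most $2\rho M\mu_\ell\theta_\ell\tau_\ell/\Lambda$. Hence
$$\frac1M\sum_i\Pr(\mathcal F_i)\le\frac{16A\rho}{\Lambda}\le16\gamma.$$
Combining this with Step 1,
$$\frac1M\sum_i\Pr\nolimits_{\mathcal M_\ell}(\mathcal C_i)\ge p_\ell-7\sqrt\gamma-17\gamma.$$

**Step 3: later levels are not yet visible.** The event $\mathcal C_i$ is determined by the algorithm's randomness and the episodes up to time $\tau_\ell$. By (10) and (i), the divergence of their law in $\mathcal M_L$ from their law in $\mathcal M_\ell$ is at most
$$48M\tau_\ell\sum_{j>\ell}\mu_j\theta_j^2\le48\gamma\sum_{j>\ell}\frac{\tau_\ell}{\tau_{j-1}}\le64\gamma.$$
Passing to $\mathcal M_L$ therefore changes each probability by at most $6\sqrt\gamma$, and
$$\frac1M\sum_i\Pr\nolimits_{\mathcal M_L}(\mathcal C_i)\ge p_\ell-30\sqrt\gamma.$$

The windows are disjoint. Sum over $\ell$, and choose a realization of $\mathcal M_L$ that attains at least the average. ∎

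## E Proof of Lemma 5.1

### E.1 A Suboptimal Alive Triple Yields a Claim

Call a phase *valid* if all previously accepted claims are true of $P$. By induction, all optimal actions are alive in a valid phase. Alive triples therefore have the same gaps in the restricted MDP as in the original one.

**Lemma E.1.** In a valid phase, let $x$ be alive with gap $g>0$ and $w=w_t(x)>0$. Then $(u,R)$ certifies some claim for
$$R=\frac{g\sqrt w}{700H^3D}.$$

*Proof.* Let $P'$ be compatible with $(u,R)$. Each triple $x'$ has $2S$ outcomes, so Lemma C.2 gives
$$\sqrt{q(x')}\,\mathrm{He}(P_{x'},P'_{x'})\le2\sqrt{2S}\,R\le3\sqrt S\,R.\tag{11}$$

**Case 1: some unknown $y$ has $u(y)\ge24H\sqrt S\,R$.** By (11), $|\sqrt{P'(y)/P(y)}-1|\le1/(8H)$. Since $\big(\frac{8H+1}{8H-1}\big)^2\le1+\frac1H$, claim (K) is certified with $v=(1-\frac1{8H})^2P(y)$.

**Case 2: every unknown $y$ has $q(y)\le576H^2SR^2$.** Fix an alive policy $\pi$. Let $\bar p(x')$ be the probability that it reaches $x'$ using known transitions only.

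A path to $x'$ has at most $H$ transitions. Hence $\bar p(x')$ is at most $(1+1/H)^H\le3$ times the weight of $x'$ under $\pi$. For alive $x'$, this weight is at most that under $\pi^{x'}$, which is at most the true probability that $\pi^{x'}$ visits $x'$. The scouts play $\pi^{x'}$ with probability at least $1/X$, so
$$\bar p(x')\le3Xq(x').$$
This is also true of eliminated triples, for which $\bar p(x')=0$. Summing over the first unknown transition, $\pi$ uses an unknown transition with probability at most
$$3X\sum_{y\text{ unknown}}q(y)\le864H^2D^2R^2.$$

Let $P^\pi$ and $P'^\pi$ be the trajectory laws. Interpolate between them by using $P$ before step $h$ and $P'$ from step $h$ on. The squared distance between consecutive interpolants is
$$\sum_{x'\text{ at step }h}P^\pi(x')\,\mathrm{He}^2(P_{x'},P'_{x'})\le27X^2SR^2+2\cdot864H^2D^2R^2\le(42HDR)^2.$$
Here we applied (11) to the part $\bar p(x')$ of each probability, and $\mathrm{He}^2\le2$ to the rest. There are $H+1\le2H$ steps, so every alive $\pi$ satisfies
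$$\mathrm{He}(P^\pi,P'^\pi)\le84H^2DR\le\frac{g\sqrt w}{8H}.\tag{12}$$

Write $x=(s,a,h)$, and let $w'$ be the largest probability under $P'$ that an alive policy visits $(s,h)$. Since $g\le H$, (12) gives $|\sqrt{w'}-\sqrt w|\le\sqrt w/8$. Thus $w'\in[v,2v]$ for $v=3w/4$.

Now take any alive policy for steps $h,\dots,H$, and precede it by one that attains $w$. Restrict the two square-root vectors in (12) to the event $s_h=s$, and apply Lemma C.2. The two conditional laws are within distance $g/(4H)$. The policy's values at $(s,h)$ under $P$ and $P'$ therefore differ by at most $g/4$.

Maximizing over policies, $x$ has gap at least $g/2$ in the restriction of $P'$. So claim (E) is certified. ∎

### E.2 Analysis of the Polls

Given the past, the episodes of a block are independent and identically distributed. We define $\hat u_i$ for every stage, whether or not it is reached.

Put $\kappa=m_0J/m\ge1$. Since $m_i\ge8^{i-1}m_0$ for $i\le I$, we have $m_in\delta_i^2\ge2^i\kappa\log(64D)$. By Lemma C.1 and a union bound, for $\xi\ge1$,
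$$\Pr\big(\|\hat u_i-u\|_\infty>\delta_i\sqrt\xi\big)\le2\cdot64^{-2^i\kappa\xi}.\tag{13}$$

**Part (a).** A poll that ends at stage $i$ costs at most $4D(m_i-1)$ scalars. At stage 0 this is at most $4Dm/J$.

For $i\ge1$ we have $R_{i-1}-R_i=\delta_{i-1}+\delta_i$. By (9), a poll can pass stage $i-1$ and fail at stage $i$ only if $\|\hat u_j-u\|_\infty>\delta_j$ for some $j\in\{i-1,i\}$. By (13), the expected cost per block of failed polls is at most
$$\frac{4Dm}{J}\Big(1+\sum_{i\ge1}4\cdot8^i\kappa\cdot64^{-2^{i-1}\kappa}\Big)\le\frac{8Dm}{J}.$$

A phase has at most $J$ completed blocks. Its successful poll and announcement cost at most $5Dm$. The total is at most $2D\cdot13Dm=26D^2m$.

**Part (b).** Let $\mathcal E$ be the event that all accepted claims are true. An accepted claim is true if $\|\hat u_I-u\|_\infty\le\sigma$, since $P$ is then compatible. There are at most $2DJ$ polls, and $J\ge3$. By Lemma C.1,
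$$\Pr(\mathcal E^c)\le4D^2J(64D)^{-J}\le\frac1{DMT}.$$

**Part (c).** Consider a valid phase with $x,g,w,R$ as in Lemma E.1. Phases with $w=0$ contribute nothing. Put $n^*=169\iota/(mR^2)$.

For a block with $\xi=n/n^*\ge1$, we have $R=13\sigma\sqrt\xi\ge R_i+\delta_i\sqrt\xi$. By Lemma E.1, (9) and (13), its poll fails with probability at most $4\cdot64^{-\xi}\le\xi^{-2}$.

A block of length $2n$ is played only if the poll after the block of length $n$ fails. The expected number of episodes after the first in this phase is thus at most
$$\sum_{n=1,2,4,\dots}2n\min\{1,(n^*/n)^2\}\le8n^*.$$
Multiplying by $w$ and summing over at most $2D$ phases gives $\mathbb E[Z_x]=O(H^6D^3\iota/(mg^2))$. ∎

## F Proofs for the Deferred Rule

### F.1 Proof of Lemma 5.2

Put $\Gamma'=\Gamma M/m\le54D^2\Gamma$, so that $\mathbb E[MZ_x]\le\Gamma'/\Delta(x)^2$.

**The budget.** On $\mathcal E$, (7) gives $W_e\le M(Z_{x_e}+2D)$. Since $B^2\le M^2+\sum_eW_e$,
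$$\mathbb E\big[B^2\,\mathbb I[\mathcal E]\big]\le3X\Gamma'(M+1/\Delta_{\min})^2.\tag{14}$$

**The last elimination.** Suppose that $\mathcal E$ holds and some elimination occurs. In episode $t_{\rm last}$, some alive policy has a trajectory of positive probability that contains a suboptimal triple. Let $x$ be the first such triple on it.

The pair of $x$ is reached by optimal actions, and all optimal policies are alive. Hence $w_{t_{\rm last}}(x)\ge C_{st}$. By (7), $t_{\rm last}\le2D+\sum_xZ_x/C_{st}$, summed over suboptimal triples. Taking expectations gives the stated bound.

**The regret.** The scouts, the first $4D$ episodes and any period under the eager rule cost $O(X\Gamma'/\Delta_{\min}+MDH)$, as in Theorem 3.1. The remaining time consists of at most $X$ intervals $(t',t'']$, each running from one broadcast to the next or to the end.

Condition on the scouts' entire history, and suppose that $\mathcal E$ holds. This fixes the intervals and leaves the followers' private runs unaffected. Apply Lemma 5.1 and the first expression in (8) to each private run. The followers' expected regret in one interval is at most $M(2DH+1)+\sum_xY_x$, where
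$$Y_x=Mg\min\{t''\omega,\ \Gamma/g^2\},\qquad g=\Delta(x),\quad\omega=w_{t'+1}(x).$$
The sum is over the suboptimal triples alive in episode $t'+1$ with $\omega>0$.

Fix such an $x$. Let $t^\circ$ be the last episode of the interval in which $x$ is alive and $w_{t^\circ}(x)\ge\omega/2$. Since $t^\circ>4D$, (7) gives $t^\circ\omega\le4Z_x$. If $t^\circ=t''$, then $Y_x\le4MgZ_x$.

Suppose instead that $t^\circ<t''$. We claim that some elimination $e$ with $t'<t_e\le t^\circ$ has $w_e\ge\omega/(2X)$. This is clear if $x$ itself is eliminated after episode $t^\circ$. Otherwise, fewer than $X$ eliminations have together lowered $w_t(x)$ by more than $\omega/2$. Elimination $e$ lowers it by at most $w_e$, because a maximizing policy can be repaired at the single pair of $x_e$. This proves the claim.

For this $e$ we have $\omega\le4Xv_e$, $t_e\omega\le4Z_x$ and $t''\le\lceil d_e\rceil\le2d_e$. There are two cases in (3).

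- If $d_e=\lambda t_eB_e/\sqrt{W_e}$, then
$$Y_x\le Mgt''\omega\le2\lambda gB\sqrt{Mt_e\omega}\,\sqrt{\omega/v_e}\le8\lambda B\sqrt{XMg^2Z_x}.$$
- If $d_e=\lambda B_e^2/(M^2v_e)$, bound the minimum by the geometric mean:
$$Y_x\le M\sqrt{\Gamma t''\omega}\le B\sqrt{8\lambda X\Gamma}.$$

None of the three bounds on $Y_x$ depends on the interval. By (14) and the Cauchy–Schwarz inequality, their sum has expectation $O(\lambda X\Gamma'(M+1/\Delta_{\min}))$ on $\mathcal E$. There are at most $X$ intervals and $X$ triples, and $\mathcal E^c$ contributes at most 1. The regret is therefore $O(\lambda X^3D^2\Gamma(M+1/\Delta_{\min}))$, which proves the lemma for large $c_0$. ∎

### F.2 Proof of Lemma 5.3

Fix the alive sets and a number $\beta\in\{2^j:j\in\mathbb Z\}$. Define *$\beta$-heavy* pairs by induction on the step. The pair $(s,h)$ is $\beta$-heavy if some alive policy has probability at least $\beta$ of reaching it through $\beta$-heavy pairs only.

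Suppose that a pair is not $\beta$-heavy. Every trajectory through it has a first pair that is not $\beta$-heavy. Under any alive policy, each candidate is that first pair with probability less than $\beta$. So the original pair is visited with probability less than $HS\beta$.

Define the *rank* $\beta_e$ of elimination $e$ as the largest $\beta$ for which its pair is $\beta$-heavy just before the elimination. The rank exists because $w_e>0$ on $\mathcal E$. By the previous paragraph,
$$\beta_e\le w_e<2HS\beta_e.\tag{15}$$

The definition has two consequences. An elimination does not change whether its own pair is $\beta$-heavy, because that depends only on earlier steps. An elimination at a pair that is not $\beta$-heavy leaves the set of $\beta$-heavy pairs unchanged, because paths through that pair are not counted.

Call an elimination a *record* if its rank is strictly larger than all later ranks. The last elimination is a record. After a record of rank $\beta$, every elimination occurs at a pair that is not $\beta$-heavy. The record's pair therefore stays $\beta$-heavy and has no further elimination. Distinct records thus occur at distinct pairs, and there are at most $HS$ of them.

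Cut the sequence after each record. For any $e$, the last elimination of maximum rank among $e,e+1,\dots$ is the first record $f\ge e$. Hence $\beta_e\le\beta_f$, and (15) gives $w_e\le2HSw_f$. ∎

### F.3 Proof of Lemma 5.4

For each of the $N$ broadcasts, choose an elimination whose deadline caused it, and call that elimination a *trigger*. Consecutive triggers $e,e'$ satisfy
$$t_{e'}\ge d_e\ge\lambda t_e.\tag{16}$$

Consider a group from Lemma 5.3 with last elimination $f$. Let $f'$ end the previous group, with $B_{f'}=M$ and $t_{f'}=1$ for the first group. For $e$ in the group, we have $v_e\le4HSv_f$ and $Mv_f\le B_f^2/t_f$. Therefore
$$\zeta_e\ge\frac{t^*}{t_e},\qquad\text{where } t^*=\frac{t_fB_{f'}^2}{4HSB_f^2}.$$

**Triggers with $t_e\ge t^*$.** By (16) and $\lambda\ge4HS$, the group has at most $2+2\log_\lambda(B_f/B_{f'})$ of these.

**Triggers with $t_e<t^*$.** Put $z_e=\log_\lambda(t^*/t_e)>0$. By (3), $d_e\ge\lambda\max\{\sqrt{t_et^*},\,t^*/M\}$. Consecutive triggers of this kind therefore satisfy
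$$1+z_{e'}\le\min\{(1+z_e)/2,\ \log_\lambda M\}.$$
The first has $z_e\le\log_\lambda(t_f/t_{f'})$. So their number is at most
$$2+\log_2\big(1+\min\{\log_\lambda M,\ \log_\lambda(t_f/t_{f'})\}\big).$$

Put $\eta=\min\{\log_\lambda M,(\log_\lambda t_{\rm last})/(HS)\}$. Sum over the at most $HS$ groups. The ratios telescope, and concavity gives
$$N\le4HS+2\log_\lambda(B/M)+HS\log_2(1+\eta).$$

If $\eta\ge1$, this implies the lemma. If $\eta<1$, then $\log_\lambda t_{\rm last}=HS\eta$, because $M\ge\lambda$. In that case (16) gives $N\le1+HS\eta\le1+HS\log_2(1+\eta)$. ∎
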